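# Privacy Is Not Free for Distributed k-nn Classification with Many Classes or Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kantarcıoğlu and Clifton gave a computationally private protocol for k-nn classification over $n$ sites, and asked whether privacy can be proved to have a cost. We prove that it does, whatever cryptography is used. With $2\le c\le k$ classes and $k\ge 8$, a protocol that is private against one semi-honest party must send $\Omega(nc\log\min\{n,2k/c\})$ bits, and $\Omega(nc\log(2k/c))$ bits if it never errs. For $n=k=c$ and distances of $\Theta(\log n)$ bits this is $\Omega(n^2)$, against $O(n\log^2 n)$ without privacy. With two classes, a polynomial gap remains for every constant number of rounds. Assuming constant-rate fully homomorphic encryption and oblivious transfer, $O(nc\log(2k/c))$ bits suffice, plus a per-site overhead polynomial in the security parameter, the distance length and $\log nk$. The main tool is a tight lower bound for randomized protocols that test whether a sum of many vectors has a large coordinate.

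## 1 Introduction

A physician sends a patient's test results to a thousand hospitals and asks for the most common diagnosis among the thousand most similar cases. If privacy is no concern, this takes little communication. A short exchange locates the similar cases, and only those cases are transmitted. Most hospitals say almost nothing. The few that say a lot have disclosed where the similar cases are, and encrypting their messages does not help.

Kantarcıoğlu and Clifton [1] showed how $n$ sites can compute such a *k-nearest neighbor* (k-nn) classification while disclosing only the class. Their protocol uses an untrusted, non-colluding helper. It sends $O(n^2k^2mt)$ bits, where $m$ is the length of a distance and $t$ is the security parameter. They close by asking for a proof that privacy has a price. Their notion of privacy is computational, so an answer must cover every cryptographic tool, including those invented since.

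This paper gives such an answer, and locates the cost. Selecting the neighbors, which dominates the cost in [1], can be done with very little communication. The expensive step is the vote. A histogram of $k$ votes among $c\le k$ classes takes $\Theta(c\log(2k/c))$ bits. We show that the average site must send that many bits, provided that $k/c$ is at most polynomial in $n$ or that the protocol never errs. This holds on *every* input with nonzero distances, even when most sites have no neighbor to contribute.

The argument has two parts. First, privacy forces the traffic on each channel out of a site to be nearly independent of the data. We may therefore give all the neighbors to the quietest sites, and they must conduct the vote without becoming louder. This already gives $\Omega(nc)$. The logarithmic factor takes more work. We show that when $p$ sites estimate a sum, they must reveal information about the summands at $\Omega(\log p)$ different scales, and that this cost cannot be shared among the classes.

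Section 2 reviews earlier work. Section 3 proves the lower bounds, and Section 4 gives a protocol that matches them up to an additive overhead. Section 5 compares these costs with that of an insecure protocol.

## 2 Related Work

Information-theoretic privacy is known to increase communication, for two parties [2] and for many [3]. Recent lower bounds also cover protocols built from a random oracle [4]. None of these bounds applies once public-key tools are allowed. Indeed, Naor and Nissim [5] showed that private information retrieval makes any two-party protocol private while essentially preserving its communication. Boyle et al. [6] give multiparty compilers that preserve per-party communication, and Aggarwal et al. [7] compute a $k$-th ranked element securely with few comparisons. It is well known that encryption leaves lengths exposed; see [8] for the consequences when input sizes are secret. We know of no earlier polynomial separation between computationally private and insecure k-nn classification.

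Without privacy, the vote is the problem of finding the largest coordinate in a sum of $p$ vectors of dimension $d$. For randomized point-to-point protocols, Woodruff and Zhang [9] proved a bound of $\Omega(pd/\log p)$, and the disjointness bound of Braverman et al. [10] gives $\Omega(pd)$. For entries polynomial in $p$ we obtain the optimal $\Omega(pd\log p)$, even with broadcast. Viola [11] proved $\Omega(p\log p)$ for a single modular sum, and Du et al. [12] treat many sums when interaction is restricted. Having many players is essential: two players with entries up to $R$ need only $O(d\log\log R)$ bits for constant error [13].

We borrow the cut-and-paste argument of Bar-Yossef et al. [14], and the fact that public discussion cannot increase the dependence among the speakers [15]. The reduction from pointer chasing to medians in Section 3.4 follows [16, 17]. The protocol of Section 4 is a standard use of homomorphic encryption, included to show that the lower bound is tight.

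## 3 The Cost of Private k-nn Classification

There are $n\ge2$ sites $S_1,\dots,S_n$, a querying site $O$, and any number of helpers, for $N$ parties in all. Only the $S_i$ have inputs. Since the query is public, the input $D_i$ of $S_i$ is a list of $k$ records. Each record is a distance in $\{0,\dots,2^m-1\}$, with $m\ge2$, and a class in $\{1,\dots,c\}$. Equal distances are ordered by site and then by position. Site $O$ must output the most frequent class among the $k$ nearest records, with ties going to the smaller class. An input is *positive* if none of its distances is zero. Logarithms and entropies are in base 2.

Parties may use random coins and any input-independent trusted setup. They send bits over private channels. As usual in communication complexity [9], the bits sent so far determine the next sender and recipient, and whether the protocol has ended. Thus timing and addressing carry no free information. A party's view includes the bits on each of its channels.

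Let $L_{uv}$ be the number of bits that $u$ sends to $v$. We need only the following consequence of privacy.

**Definition 1.** A protocol *hides lengths* if the following holds with $\varepsilon=1/(300N^2)$. Let $w$ be either end of a channel $(u,v)$. Let $D,D'$ be inputs that agree on the input of $w$ and, if $w=O$, have the same classification. Then for every integer $s$,
$$\left|\Pr\nolimits_D[L_{uv}\ge s]-\Pr\nolimits_{D'}[L_{uv}\ge s]\right|\le\varepsilon .$$

Suppose a protocol is computationally private against each single semi-honest party [18], which is the guarantee in [1]. The views of $w$ on $D$ and $D'$ are then indistinguishable from the same simulation, and counting bits is an efficient test. If the parameters are polynomial in $t$, the protocol therefore hides lengths for all large $t$.

Throughout this section, fix a protocol that hides lengths and an arbitrary positive input $D^0$. Let $B$ be the expected total number of bits that the $S_i$ send on $D^0$.

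### 3.1 Quiet Sites Must Stay Quiet

In a *blackboard protocol*, players write bits that all can read. They share public coins, and the output is determined by the board and the coins.

**Lemma 1.** *For each $p\le n$ there is a set of $p$ sites with the following property. Fix positive inputs for all other sites. Then there is a blackboard protocol for the $p$ sites that writes at most $100pB/n$ bits. On every positive input it aborts with probability at most $1/50$, and otherwise gives the output of $O$ in the simulated execution.*

*Proof.* Let $u$ be a data site and $D$ a positive input. We claim that $\Pr[L_{uv}\ge s]$ changes by at most $3\varepsilon$ between $D$ and $D^0$.

- If $v$ is a helper, apply Definition 1 to $v$.
- If $v$ is a data site, pass through the input that agrees with $D$ at $u$ and with $D^0$ elsewhere. Apply the definition to $u$ and then to $v$.
- If $v=O$, choose a data site other than $u$. In both $D$ and $D^0$, replace its list by $k$ records of class 1 at distance zero. Both new inputs have classification 1. Pass through them, applying the definition to $u$, then $O$, then $u$.

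For any integer $\Lambda\ge1$, summing over $s=1,\dots,\Lambda$ gives
$$E_D\min(L_{uv},\Lambda)\le E_{D^0}L_{uv}+3\varepsilon\Lambda .$$
Choose the $p$ sites that send the fewest expected bits on $D^0$, and let $\Lambda=\max\{1,\lceil100pB/n\rceil\}$. With sums taken over the channels leaving these sites,
$$\Pr\nolimits_D\Big[\sum L_{uv}\ge\Lambda\Big]\le\frac1\Lambda\sum E_D\min(L_{uv},\Lambda)\le\frac{pB}{n\Lambda}+3\varepsilon N^2\le\frac1{50}.$$
Now make the setup and all coins public, and have the chosen sites write on the board every bit they send. Everyone can simulate the remaining parties. Abort just before a $\Lambda$-th bit would be written. $\square$

The keys are public in this simulation, so no cryptographic tool can help it.

We will have the quiet sites solve the problem $\mathrm{Over}(p,d,R,\theta)$. Each of $p$ players holds a vector $x_i\in\{0,\dots,R\}^d$. They must decide whether there is an *overflow*: a coordinate $j$ with $\sum_ix_{ij}>\theta$. Here $0\le\theta\le pR$ is an integer.

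**Lemma 2.** *Suppose $p\le n$, $d+1\le c$ and $2p(d+1)R\le k$. Any $p$ sites can locally turn an instance of $\mathrm{Over}(p,d,R,\theta)$ into a positive input whose classification is 1 exactly when there is no overflow. The lists of the other sites are fixed.*

*Proof.* Player $i$ creates $2x_{ij}$ records of class $j+1$ at distance 1, for each $j$. The first player adds $2\theta$ records of class 1 at distance 1. This makes at most $k$ records in all. The first player completes its list with records at distance 2, whose classes cycle through $1,2,\dots,d+1$. All remaining records are at distance 3.

The $k$ nearest records are those at distance 1 and an initial part of the cyclic sequence. If that part gives $f$ votes to class 1, it gives $f$ or $f-1$ to each of the classes $2,\dots,d+1$. Class $j+1$ therefore beats class 1 exactly when $\sum_ix_{ij}>\theta$. $\square$

### 3.2 Sums Are Expensive to Estimate

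To bound the cost of Over, it is tempting to give the players additive shares of a bit in each coordinate. This fails, as the parities of the shares reveal the bit. We share a Gaussian instead.

Let $\beta=1-1/p$. Let $X$ be a $p\times d$ matrix whose columns are independent, each with density proportional to
$$\exp\Big(-\tfrac12\sum_ix_i^2-\tfrac\beta2\big(\sum_ix_i\big)^2\Big).\tag{1}$$
The inverse covariance matrix has eigenvalue $p$ on the all-ones vector and 1 on its orthogonal complement. Hence each column sum $G_j=\sum_iX_{ij}$ is standard normal, and each entry has variance at most 1. Player $i$ holds row $X_i$. We write $X_{-i}$ for the other rows.

The next lemma says that a short discussion is almost useless for estimating the $G_j$. It allows a short public hint that depends on all the rows. We will need the hint to remove Gaussian outliers.

**Lemma 3.** *Let $0<\delta\le1/4$, $M=\lceil12/\delta\rceil$, $p\ge M$ and $J=\lfloor\log_Mp\rfloor$. Let $W$ be a finite-valued function of $X$ with entropy $H(W)\le\delta d$. After seeing $W$, the players run a deterministic blackboard protocol with a transcript $\Pi$ of at most $\delta pdJ$ bits. Then, with $T=(W,\Pi)$,*
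$$\frac1d\sum_{j=1}^dE\big[E[G_j\mid T]^2\big]\le19\,\delta^{1/4}.$$

*Proof.* We find a scale at which the players reveal little. We then show that their remaining uncertainties at that scale add up to nearly the whole variance of $G_j$.

*Choosing a scale.* For $\rho>0$, let $X_i^\rho$ be $X_i$ with independent Gaussian noise of variance $1/\rho$ added to each entry. Call $\rho$ the *precision*, and set
$$\Phi_i(\rho)=I(X_i^\rho;T\mid X_{-i}).$$
This function is nondecreasing and lies between 0 and $H(T\mid X_{-i})$. Given $W$ and $X_{-i}$, the bits written by player $i$ form a prefix code for $\Pi$. So $H(\Pi\mid W,X_{-i})$ is at most their expected number, and
$$\sum_iH(T\mid X_{-i})\le\delta pd+\delta pdJ\le2\delta pdJ.$$
By telescoping, some $s\in\{M,M^2,\dots,M^J\}$ satisfies $\sum_i[\Phi_i(Ms/4)-\Phi_i(s/4)]\le2\delta pd$. Let $P$ be the $s$ players with the smallest terms. Then
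$$\sum_{i\in P}\big[\Phi_i(Ms/4)-\Phi_i(s/4)\big]\le2\delta sd.\tag{2}$$

*Making the rows independent.* Let $\bar X$ be the average of the rows in $P$. Let $Z$ consist of the rows outside $P$, together with the differences $X_i-\bar X$ for $i\in P$, each observed with independent Gaussian noise of precision $\beta s$. In each column, the quadratic part of the log-density of the entries in $P$, given $Z$, is
$$-\tfrac12\sum x_i^2-\tfrac\beta2\big(\sum x_i\big)^2-\tfrac{\beta s}2\Big(\sum x_i^2-\tfrac1s\big(\sum x_i\big)^2\Big)=-\tfrac{1+\beta s}2\sum x_i^2 .$$
So, given $Z$, these entries are independent Gaussians of variance $v=1/(1+\beta s)$. For $i\in P$ define
$$\xi_{ij}=X_{ij}-E[X_{ij}\mid Z]+\zeta_{ij},$$
where the $\zeta_{ij}$ are fresh centered Gaussians of variance $\delta v$. The $\xi_{ij}$ are independent of each other and of $Z$, with variance $v'=(1+\delta)v$. Since $1/\delta\le s\le p$, we have $sv\le1\le sv'\le2$.

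Let $F_j$ consist of $Z$, $T$ and the first $j-1$ columns of $\xi$.

*Single entries stay uncertain.* Fix $i\in P$ and condition on $X_{-i}$. Then $Z$ is a linear Gaussian observation of $X_i$, with a sufficient statistic of the form $X_i^{\rho_1}$, where $\rho_1=\beta(s-1)\ge s/4$. Observing the row $\xi_i$ as well raises the precision to $\rho_2=\rho_1+(1+\beta s)/\delta\le Ms/4$. Hence
$$I(\xi_i;T\mid X_{-i},Z)=\Phi_i(\rho_2)-\Phi_i(\rho_1)\le\Phi_i(Ms/4)-\Phi_i(s/4).$$
Given $Z$, the row $\xi_i$ is independent of $(X_{-i},\xi_{<i})$. Given $(Z,X_{-i})$, the earlier rows $\xi_{<i}$ contribute only independent noise. Therefore $I(\xi_i;T\mid\xi_{<i},Z)\le I(\xi_i;T\mid X_{-i},Z)$. The chain rule over rows and (2) give $I(\xi;T\mid Z)\le2\delta sd$. The chain rule over columns and the independence of the entries then give
$$\sum_j\sum_{i\in P}I(\xi_{ij};F_j)\le2\delta sd.$$
Gaussians maximize entropy for a given variance, so
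$$E\,\mathrm{Var}(\xi_{ij}\mid F_j)\ge v'2^{-2I(\xi_{ij};F_j)}\ge v'\big(1-2I(\xi_{ij};F_j)\big).$$
Summing, we obtain
$$\frac1d\sum_j\sum_{i\in P}E\,\mathrm{Var}(\xi_{ij}\mid F_j)\ge1-4\delta.\tag{3}$$

*The entries stay nearly independent.* The *total correlation* of some variables given $F$ is the expected Kullback–Leibler divergence of their joint conditional law from the product of its marginals. The rows $X_P=(X_i)_{i\in P}$ are independent given $Z$. Their total correlation given $(Z,T)$ is therefore
$$I(X_P;T\mid Z)-\sum_{i\in P}I(X_i;T\mid Z).$$
Expand this by the chain rule over $W$ and the successive bits of $\Pi$. The hint contributes at most $H(W)$. A bit written by a player outside $P$ is determined by $Z$ and the past, so it contributes zero. A bit written by $i\in P$ carries exactly as much information about $X_i$ as about $X_P$, so it contributes at most zero. The total is at most $\delta d$.

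By data processing, the same bound holds for the rows of $\xi$. Let $\tau_j$ be the total correlation of the entries of column $j$ of $\xi$ given $F_j$. Writing $h$ for differential entropy, and using that conditioning reduces it,
$$\sum_j\tau_j=\sum_j\Big[\sum_ih(\xi_{ij}\mid F_j)-h\big((\xi_{ij})_{i\in P}\mid F_j\big)\Big]\le\sum_ih(\xi_i\mid Z,T)-h(\xi\mid Z,T)\le\delta d.\tag{4}$$

*The variances add.* Fix $j$. Given $F_j$, draw two independent samples from the conditional law of column $j$ of $\xi$, and let $U$ be the difference of their sums. Define $U'$ in the same way from the product of the conditional marginals. Then
$$EU^2=2E\,\mathrm{Var}\Big(\sum_i\xi_{ij}\,\Big|\,F_j\Big),\qquad EU'^2=2\sum_iE\,\mathrm{Var}(\xi_{ij}\mid F_j).$$
Here $U'=\sum_ia_i$, where the $a_i$ are independent and symmetric given $F_j$. Each $a_i$ is a difference of two variables whose unconditional law is centered Gaussian of variance $v'$, so $Ea_i^4\le48v'^2$. Thus
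$$EU'^4\le3E\Big(\sum_ia_i^2\Big)^2\le3s\sum_iEa_i^4\le576.$$
By Pinsker's inequality, $U$ and $U'$ can be coupled to differ with probability at most $\sqrt{\tau_j}$. Cauchy–Schwarz gives
$$EU'^2-EU^2\le E\big[U'^2\,\mathbf 1_{U\ne U'}\big]\le24\,\tau_j^{1/4}.$$
By (3), (4) and concavity,
$$\frac1d\sum_jE\,\mathrm{Var}\Big(\sum_i\xi_{ij}\,\Big|\,F_j\Big)\ge1-4\delta-12\delta^{1/4}.$$

Finally, $\sum_i\xi_{ij}=G_j-E[G_j\mid Z]+\sum_i\zeta_{ij}$, and the last sum has variance at most $\delta$. Predict $\sum_i\xi_{ij}$ from $F_j$ by $E[G_j\mid T]-E[G_j\mid Z]$. The triangle inequality and $E\,\mathrm{Var}(G_j\mid T)\le1$ give
$$E\,\mathrm{Var}\Big(\sum_i\xi_{ij}\,\Big|\,F_j\Big)\le E\,\mathrm{Var}(G_j\mid T)+3\sqrt\delta .$$
The average of $E\,\mathrm{Var}(G_j\mid T)$ is therefore at least $1-19\delta^{1/4}$. Since $G_j$ has mean 0 and variance 1, the lemma follows. $\square$

### 3.3 The Cost of the Vote

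We now show that detecting an overflow requires estimating sums. Two teams each hold shares of a noisy vector. The vectors are arranged so that a coordinate overflows only if both teams have raised it.

**Theorem 1.** *There are constants $\alpha>0$ and $p_0$ such that, for all $p\ge p_0$, some $\theta$ has the following property. For every $d\ge1$, a blackboard protocol for $\mathrm{Over}(2p,d,2p^2,\theta)$ with error at most $2/5$ writes at least $\alpha pd\log p$ bits in the worst case.*

*Proof.* Let $A$ be a large integer constant, $\eta=e^{-A^2/2}$ and $\delta=2\sqrt\eta$. Take $p$ large in terms of $A$, and set $\theta=2p^3+7Ap$. Suppose a protocol writes at most $\delta pdJ$ bits, with $J$ as in Lemma 3. We derive a contradiction.

*The inputs.* Let $X,X'$ be independent matrices drawn from (1), with column sums $G,G'$. Fix shifts $g,g'\in[0,5A]^d$. Player $i$ of the first team holds the real numbers $y_{ij}=X_{ij}+g_j/p$, so that $\sum_iy_{ij}=G_j+g_j$. This team *flags* coordinate $j$ if any of the following holds:

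- $\sum_iy_{ij}>6A$;
- $g_j=0$ and $\sum_iy_{ij}>A$;
- $|y_{ij}|>p$ for some $i$.

The second team is defined in the same way from $X'$ and $g'$. Let $W,W'$ be the two sets of flags. In a coordinate flagged by either team, every player uses the input 0. Elsewhere a player holding $y$ uses $\lfloor py\rfloor+p^2$, which lies in $\{0,\dots,2p^2\}$.

A flag of the first team requires $G_j>A$ or $\max_i|X_{ij}|>p/2$. Each event has probability at most $\eta/2$. The binary entropy of a probability at most $\eta$ is at most $2\sqrt\eta$, so $H(W)\le\delta d$. The same holds for $W'$.

If $\min(g_j,g_j')=0$, coordinate $j$ never overflows: either it is flagged, or its real numbers total at most $7A$. If $g_j=g_j'=5A$, then with probability at least $1-3\eta$ it is unflagged and its real numbers total at least $8A$. Rounding loses less than $2p$, so it then overflows.

*A shift changes the transcript slowly.* Let $Q(g,g')$ be the joint law of the coins, $W$, $W'$ and the transcript $\Pi$. Let $V$ consist of the coins, $X'$, $W$ and $\Pi$, and put
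$$e_j(g,g')=E\,\big|E[G_j\mid V]\big|.$$
Once the shifts, the coins and $X'$ are fixed, the first team is running a protocol covered by Lemma 3. By Cauchy–Schwarz,
$$\frac1d\sum_je_j(g,g')\le5\delta^{1/8}\quad\text{for all }g,g'.\tag{5}$$
The corresponding quantities $e'_j$ for the second team satisfy the same bound.

Let $\mathcal E$ be an event determined by the coins, $W$, $W'$ and $\Pi$. While $g_j>0$, the rule for flags does not depend on $g_j$, and only the density of $y$ does. By (1), the logarithmic derivative of that density in $g_j$ is $(1+\beta p)G_j/p=G_j$. Hence
$$\Big|\frac{\partial}{\partial g_j}\Pr[\mathcal E]\Big|=\big|E[G_j\mathbf 1_{\mathcal E}]\big|\le e_j(g,g').$$
At $g_j=0$ the rule changes, but this matters only if $G_j>A$. So raising $g_j$ from 0 to $5A$ changes $Q$ in total variation distance by at most
$$\eta+\int_0^{5A}e_j(g,g')\,dg_j.\tag{6}$$

*Some shift changes it substantially.* Fix $j$. Fix the shifts of every other coordinate so that at least one of the two is zero. For $a,b\in\{0,1\}$, let $Q_{ab}$ be the law when $(g_j,g_j')=(5Aa,5Ab)$. Correctness gives
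$$\mathrm{TV}(Q_{00},Q_{11})\ge\tfrac35(1-3\eta)-\tfrac25\ge\tfrac16 .$$
Given the coins, each value of $(W,W',\Pi)$ occurs on the intersection of an event about $X$ and an event about $X'$. Its probability is thus a function of $a$ times a function of $b$. Consequently the pairs $(Q_{00},Q_{11})$ and $(Q_{10},Q_{01})$ have the same Hellinger affinity $\kappa$. Any pair with affinity $\kappa$ satisfies $1-\kappa\le\mathrm{TV}\le\sqrt{2(1-\kappa)}$. Therefore
$$\mathrm{TV}(Q_{00},Q_{10})+\mathrm{TV}(Q_{00},Q_{01})\ge\mathrm{TV}(Q_{10},Q_{01})\ge\tfrac1{72}.\tag{7}$$

*Averaging.* Choose the pairs $(g_j,g'_j)$ independently. Each is $(u,0)$ or $(0,u)$ with equal probability, with $u$ uniform in $(0,5A)$. Apply (6) to each team in (7), and average over the other coordinates. For every $j$ this gives
$$\tfrac1{72}\le2\eta+10A\cdot E\big[e_j(g,g')+e'_j(g,g')\big].$$
Averaging over $j$ and using (5), we get $1/72\le2\eta+100A\delta^{1/8}$. Since $\delta=2e^{-A^2/4}$, this is false for large $A$. $\square$

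Writing down all the inputs takes $O(pd\log p)$ bits, so Theorem 1 is tight. We can now prove the main lower bound.

**Theorem 2.** *Let $2\le c\le k$ and $k\ge8$. Consider a k-nn classification protocol that hides lengths and errs with probability at most $1/3$ on each input. On every positive input, its sites send*
$$B=\Omega\big(nc\log\min\{n,2k/c\}\big)$$
*bits in expectation. If the protocol never errs, then $B=\Omega(nc\log(2k/c))$.*

*Proof.* By Lemmas 1 and 2, any $p$-player problem Over that meets the conditions of Lemma 2 can be solved with $100pB/n$ bits and error at most $1/3+1/50<2/5$.

First let $c'=\min\{c,\lfloor k/4\rfloor\}$, so that $c'\ge\max\{2,c/8\}$. The problem $\mathrm{Over}(2,c'-1,1,1)$ meets the conditions. It is set disjointness, which requires $\Omega(c')$ bits for any constant error below $1/2$ [19]. Thus $B=\Omega(nc)$.

Next let $p=\lfloor\min\{n/2,(k/(8c))^{1/3}\}\rfloor$. If $p<p_0$, then $\min\{n,2k/c\}$ is bounded by a constant, and the first claim is proved. Otherwise $\mathrm{Over}(2p,c-1,2p^2,\theta)$ meets the conditions. Theorem 1 gives $200pB/n\ge\alpha p(c-1)\log p$, which again proves the first claim.

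Finally, suppose the protocol never errs. Use $\mathrm{Over}(2,d,R,R)$ with $d=c'-1$ and $R=\lfloor k/(4c')\rfloor$. There are $(R+1)^d$ instances $(x,R\mathbf 1-x)$, and none overflows. Fix the coins so that the blackboard protocol is never wrong and aborts on at most a $1/50$ fraction of these instances.

No two of the remaining instances share a transcript. Otherwise, name them $x,x'$ so that $x_j>x'_j$ for some $j$. The instance $(x,R\mathbf 1-x')$ would have the same transcript, although it overflows. Hence $2^{200B/n}\ge\frac{49}{50}(R+1)^d$. Since $R+1\ge\max\{2,k/(4c)\}$, the second claim follows. $\square$

### 3.4 Two Classes and Few Rounds

With few classes, Theorem 2 is weak, and Section 4 shows that it must be. However, the protocol of [1] can be run in a constant number of rounds. Under that restriction, two classes already give a polynomial bound.

In each *round*, every channel carries one word of a prefix code determined by the earlier rounds. The code may consist of the empty word alone. The word sent depends only on what the sender knew when the round began.

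We use the pointer chasing problem. Alice and Bob hold maps $f_A,f_B:\{1,\dots,w\}\to\{1,\dots,w\}$. Starting from 1, they apply $f_A,f_B,f_A,\dots$ for $u$ steps, and want the parity of the last value. Any randomized protocol with error at most $1/3$, in which Alice speaks first and $u-1$ messages are sent, needs $\Omega(w/u)$ bits [20]. Parallel repetition and a majority vote extend this to error $2/5$.

**Theorem 3.** *Fix $r$. Let $c\ge2$, let $k$ be sufficiently large, and let $m\ge\log k+2$. An $r$-round k-nn classification protocol that hides lengths and has error at most $1/3$ sends $\Omega(nk^{1/(r+2)})$ expected bits on every positive input.*

*Proof.* Apply Lemma 1 with $p=2$, and call the two sites Alice and Bob. They can simulate $r$ rounds with $r+1$ alternating messages, Alice first: message $j$ holds its sender's transmissions for rounds $j-1$ and $j$. It therefore suffices to encode pointer chasing with $u=r+2$ and $w=\lfloor(k^{1/u}+1)/2\rfloor$.

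Consider the tree of sequences over $\{1,\dots,w\}$ of length at most $u$. Number its leaves $0,\dots,w^u-1$ lexicographically. Alice owns the internal nodes at even depth and Bob those at odd depth. At each internal node, the owner's map selects a child $e$ by being applied to the last symbol of the node (to 1 at the root).

Build a multiset of leaves for each node. A leaf gets one copy of itself, held by Alice. Suppose the children of a node have multisets of size $s'$. The node gets their union, and its owner adds $(w-e)s'$ copies of the first leaf below it and $(e-1)s'$ copies of the last. In sorted order, the multiset of child $e$ can be placed with $(w-1)s'$ elements on each side. The node therefore has the same median as that child. At the root, the size is $s=(2w-1)^u\le k$, and the median is the leaf reached by the pointers.

The holder of each element $\lambda$ creates two records. One has class 1 and distance $3\lambda+3$. The other has class 2, and its distance is $3\lambda+2$ or $3\lambda+4$ according to the parity of the last symbol of $\lambda$.

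Let $a=\lceil k/2\rceil$ and $b=k+1-a$. At distance 1, Alice adds $a-(s+1)/2$ records of class 1 and $b-(s+1)/2$ records of class 2. Every site keeps its $k$ nearest records, padding at distance $3k+2<2^m$ if necessary.

Class 1 wins exactly when the $a$-th record of class 1 precedes the $b$-th record of class 2. These two records belong to the median leaf, so the classification gives the required parity. Hence $200B/n=\Omega(w/u)$. $\square$

## 4 A Matching Protocol

### 4.1 The Algorithm

We assume oblivious transfer and *constant-rate fully homomorphic encryption*. By the latter we mean a semantically secure public-key scheme, with keys of length $\mathrm{poly}(t)$, in which any circuit can be evaluated on fresh or previously evaluated ciphertexts. An $\ell$-bit result must have a ciphertext of a fixed length $O(\ell)+\mathrm{poly}(t)$. Such schemes follow from learning with errors, with the usual circular security assumption for bootstrapping [21, 22].

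The *key* of a record is the concatenation of its distance, site number and position. Keys are distinct and have $m'=m+O(\log nk)$ bits. As in [1], $C$ is an untrusted helper.

A histogram $(x_1,\dots,x_c)$ with total at most $k$ is written by giving each $x_j+1$ in the Elias gamma code. By concavity, the length is at most
$$\sum_j\big(2\log(x_j+1)+1\big)\le3c\log(2k/c).$$
We pad every histogram to this length.

**Protocol 1.** Private k-nn classification by encrypted histograms

1. $O$ generates a key pair and distributes the public key. Each $S_i$ encrypts $D_i$ and keeps the ciphertext. Steps 2–4 evaluate public circuits on ciphertexts.
2. $C$ finds the $k$-th smallest key $z$, from the most significant bit down. For each bit, it sends every site the encrypted prefix found so far, followed by $01\cdots1$. Each site returns the encrypted number of its keys that are at most this value. The next bit is 0 exactly when these numbers total at least $k$.
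3. $C$ sends the encryption of $z$. Each site returns the encrypted histogram of the classes of its records with key at most $z$.
4. $C$ adds the histograms and computes an encryption of the winning class.
5. $C$ and $O$ decrypt this ciphertext by secure circuit evaluation [18]. Only $O$ receives the result.

### 4.2 Security of the Protocol

**Theorem 4.** *Under the assumptions of Section 4.1, Protocol 1 privately computes the k-nn classification in the semi-honest model, provided $O$ colludes with no one. For $2\le c\le k$ it runs in polynomial time and $O(m+\log nk)$ rounds, and sends*
$$O\big(nc\log(2k/c)\big)+n\cdot\mathrm{poly}(t,m,\log nk)$$
*bits. Its error is negligible, and is zero if the underlying primitives are perfectly correct.*

*Proof.* Step 2 finds the least $z$ such that at least $k$ keys are at most $z$. Keys are distinct, so step 3 counts exactly the $k$ nearest records. This proves correctness.

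By the composition theorem [18], we may treat step 5 as an ideal operation. The view of $O$ then consists of its own coins and the result.

Now consider any set of parties that excludes $O$. Its view can be computed efficiently from its own inputs and coins, the public key, and the encrypted lists of the other sites. The simulator generates a key pair and replaces those lists by encryptions of zeros. By semantic security, the simulated view is indistinguishable from the real one.

The histograms account for the first term of the cost. The keys, the $O(nm')$ short ciphertexts and the final decryption account for the second. $\square$

## 5 Communication Cost Analysis

To measure the price of privacy, we need a good insecure protocol. The reference point in [1] sends all $nk$ records to $O$. Geometric sampling, familiar from selection in sorted lists [23], does much better in three rounds.

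Each site sends $O$ its distances of rank $1,2,4,\dots$, from which $O$ can order the sampled records. For a sampled record $z$, let $r_i(z)$ be the largest sampled rank at $S_i$ whose record is not after $z$, or 0 if there is none. Site $S_i$ has between $r_i(z)$ and $2r_i(z)$ records up to $z$.

Site $O$ announces the first $z$ with $\sum_ir_i(z)\ge k$, which exists because $n\ge2$. One sample raises this sum by at most $k$, so the sum is below $2k$. The sites return their records up to $z$. These include the $k$ nearest and number at most $4k$. The total cost is
$$O\big(k(m+\log c)+nm\log nk\big).$$

*Example 1.* Let $k=n$ and $m=\lceil\log n\rceil+2$. The insecure protocol sends $O(n\log^2n)$ bits for every $c\le n$. With $n$ classes, every private protocol sends $\Omega(n^2)$ bits, so privacy costs a factor of $\Omega(n/\log^2n)$. With two classes and a fixed number $r$ of rounds, every private protocol sends $\Omega(n^{1+1/(r+2)})$ bits.

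Theorems 2 and 4 also show how far the $O(n^2k^2mt)$ cost of [1] can be reduced. Make the assumptions of Section 4.1, and let $c\le k$ be large enough that the first term in Theorem 4 dominates. If $k/c\le n^{O(1)}$, the optimal private cost is
$$\Theta\big(nc\log(2k/c)\big).$$
Among protocols that never err, the restriction on $k/c$ can be dropped, given perfectly correct primitives. These bounds concern communication only. Protocol 1 takes polynomial time, but we make no claim that it is practical.

## 6 Conclusions

Privacy can increase the communication of distributed k-nn classification by a factor nearly linear in the number of sites. No cryptographic tool removes this cost, because the proof uses only the fact that a party can count the bits on its own channels. In the range described in Section 5, one full histogram per site is both necessary and sufficient.

Some gaps remain. If errors are allowed and $k/c$ is superpolynomial in $n$, the leading terms of our bounds differ by a factor of $\log(k/c)/\log n$. For $c>k$, Theorem 2 gives $\Omega(nk)$ by using only $k$ of the classes, and we have not matched this. The exponent in Theorem 3 is probably not optimal.
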